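# Reverse Markov Learning with Noisy Pooling Is Local at Every Scale for the Critical Planar Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse Markov learning (RML) can generate a spatial field from coarse to fine by inverting a pooling process. Its premise is that the reverse conditionals are much simpler than the target. We prove that they are local for the critical planar Ising model, a non-Gaussian field with dependence at every scale. The forward process is $2\times2$ average pooling with added Gaussian noise, at a signal-to-noise ratio equal to a sufficiently small constant on all levels. On average over the data, the influence of pixels beyond distance $R$ decays faster than $\exp(-R^\theta)$ for every $\theta<1$, uniformly in the level and the image size. Consequently, $\log_2N+2$ reverse steps with receptive fields of radius $O(\log^{1/\theta}(N/\delta))$ generate the periodic $N\times N$ field to total variation error $\delta$. Local generators at a fixed resolution need a total radius of order $N$. The results concern population-level generators. The proof combines a general criterion for locality of conditioned Markov fields with a comparison between pooled observations and a random magnetic field.

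## 1 Introduction

Spatial data often have dependence over many length scales. Shen, Meinshausen and Zhang (2025) proposed reverse Markov learning for such complex targets. A forward process leads from the data to noise, and each reverse transition is fitted by a conditional generator trained with the energy score. In their application to precipitation fields, the forward process repeatedly averages blocks of pixels. The number of steps is then logarithmic in the resolution.

The exact reverse chain is correct for any forward process, so correctness does not explain why pooling helps. A reverse step may still be a conditional distribution in which every output pixel depends on the whole coarse image. The error analyses of Shen et al. (2025) and Huang, Xu and Zhu (2026) start from assumptions on the steps. We ask whether pooling itself turns long-range dependence into a sequence of short-range problems.

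The same hypothesis underlies inverse Monte Carlo renormalization (Ron, Swendsen and Brandt, 2002) and wavelet conditional models (Marchand et al., 2023; Kadkhodaie et al., 2023), where it has strong numerical support. Rigorous multiscale results cover Gaussian fields (Schäfer, Katzfuss and Owhadi, 2021; Guth et al., 2022) and spin chains under decimation (Asadi, 2026). Other guarantees assume conditional log-concavity (Guth et al., 2023) or a finite range of conditional dependence (Hu et al., 2025).

For interacting fields the question is delicate. Coarse-graining can destroy locality (van Enter, Fernández and Sokal, 1993), and conditioning on local observations can create long-range dependence (Rebeschini and van Handel, 2015). The closest positive results for the Ising model treat a single renormalization step near the critical temperature (Haller and Kennedy, 1996), or assume a mixing condition that excludes the critical point (Bertini, Cirillo and Olivieri, 1999).

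We treat the planar Ising model at its critical point, with pooling followed by a sufficiently large, fixed amount of noise.

- **Locality at every scale.** The reverse conditionals and the one-pixel conditionals of the pooled fields have almost exponentially decaying dependence on distant pixels, on average over the data. The bound does not depend on the number of pooling steps.
- **Generation in total variation.** Local regressions with polylogarithmic windows, solved at the population level, reproduce the joint law of all $N^2$ spins in $\log_2N+2$ steps.
- **A general criterion.** For finite-alphabet, nearest-neighbour Markov fields with positive conditional probabilities, sufficiently good screening across one ring of tiles implies this decay.

To our knowledge, this is the first such locality theorem for a block transformation that is uniform over all scales at the critical point of the planar Ising model.

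Section 2 gives the setting, and Section 3 states the main results. Section 4 gives the general criterion, which Section 5 verifies for the Ising model. Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries and Motivations

### 2.1 Reverse Markov Learning

Let $X_0,\dots,X_T$ be a process in which $X_0$ has the target law and $X_T$ is standard Gaussian. RML draws $X_T$ and sets $X_{t-1}=g_t(X_t,\varepsilon_t)$ for $t=T,\dots,1$, with independent Gaussian inputs $\varepsilon_t$. Each generator is fitted by *engression*. For an integrable response $U$ and a covariate $V$, this minimizes

$$\mathbb E\Big[\|U-g(V,\varepsilon)\|-\tfrac12\|g(V,\varepsilon)-g(V,\varepsilon')\|\Big].$$

A minimizer over all measurable $g$ samples from the conditional law of $U$ given $V$. Restricting $V$ to a window therefore replaces the true reverse conditional by the conditional given that window. We study the resulting error.

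### 2.2 A Target with Dependence at Every Scale

Lattice distances use the maximum norm, and $B_r(x)$ is the box of radius $r$ about $x$. For finite $V\subset\mathbb Z^2$, let $\partial V$ be the set of outside nearest neighbours of $V$. Fix $\beta=\frac12\log(1+\sqrt2)$. Given boundary spins $\tau$ on $\partial V$ and a field $h$ on $V$, set

$$\mu^\tau_{V,h}(\sigma)\propto\exp\Big(\beta\sum_{xy}\sigma_x\sigma_y+\sum_{x\in V}h_x\sigma_x\Big),\qquad \sigma\in\{\pm1\}^V.$$

The first sum runs over edges with an endpoint in $V$. We allow $h_x=\pm\infty$, which freezes $\sigma_x$ at $\pm1$. A law is *Gibbs in $V$* if, given the spins outside $V$, those inside have law $\mu^\tau_{V,0}$ with $\tau=\sigma_{\partial V}$.

Our target $\mu_N$ is the zero-field model on the $N\times N$ torus, where $N=2^L$. Correlations in the critical model decay like $|x|^{-1/4}$, and the scaling limit of its magnetization is not Gaussian (Camia, Garban and Newman, 2016). Below, $c$ and $C$ denote positive absolute constants, and subscripts indicate further dependence.

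**Proposition 1.** *Suppose each coordinate $\hat X(x)$ of a random field on the torus is a function of independent noise variables attached to the sites within distance $N/16$ of $x$. Then $\mathrm{TV}(\mathrm{Law}(\hat X),\mu_N)\ge c$ for all large $N$.*

Thus an accurate sampler that starts from independent noise and takes $T$ steps of radius $R$ at full resolution needs $TR>N/16$. This applies to diffusion samplers with local scores.

## 3 Local Reverse Markov Learning

### 3.1 Forward Pooling Process

Let $m$ denote $2\times2$ average pooling, and let $Z_t$ be independent standard Gaussian arrays. For $\kappa>0$, define

$$X_0=\sigma\sim\mu_N,\qquad X_1=\sqrt\kappa\,\sigma+Z_1,$$

$$X_{t+1}=2^{1/8}m(X_t)+\sqrt{1-2^{-7/4}}\;Z_{t+1},\qquad 1\le t\le L.$$

Finally, let $X_T$ be an independent standard Gaussian scalar, with $T=L+2$.

For $1\le t\le L+1$, put $b_t=2^{t-1}$. The image $X_t$ has side $N_t=N/b_t$. Its pixel $i$ represents a block $D_i$ of side $b_t$, and

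$$X_t(i)=\sqrt\kappa\;b_t^{-15/8}\sum_{x\in D_i}\sigma_x+\xi_i,\tag{1}$$

where the $\xi_i$ are independent standard Gaussians, independent of $\sigma$. Block sums have size $b_t^{15/8}$, so the signal-to-noise ratio is of order $\kappa$ on every level.

This is a linear block transformation of the type studied by Bell and Wilson (1975). Noise is also added to coarse images in cascaded diffusion models (Ho et al., 2022).

### 3.2 Locality of the Conditionals

Write $X_{t-1}[i]$ for the children of pixel $i$. These are four pixels when $t\ge2$, and one spin when $t=1$. Write $\mathcal L(\cdot\mid\cdot)$ for a conditional law under the forward process.

**Theorem 1.** *There is $\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$ and $0<\theta<1$. For all $N=2^L$, all $1\le t\le L+1$, all pixels $i$ and all $R\ge1$, both*

$$\mathbb E\,\mathrm{TV}\Big(\mathcal L\big(X_{t-1}[i]\mid X_t\big),\ \mathcal L\big(X_{t-1}[i]\mid X_t(j),\,|j-i|\le R\big)\Big)$$

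*and*

$$\mathbb E\,\mathrm{TV}\Big(\mathcal L\big(X_t(i)\mid X_t(j),\,j\ne i\big),\ \mathcal L\big(X_t(i)\mid X_t(j),\,0<|j-i|\le R\big)\Big)$$

*are at most $C_\theta\exp\{-(\kappa^{4/7}R)^\theta\}$.*

The distance $R$ is measured in pixels of the current level. The first bound says that a window of fixed size gives a fixed accuracy per pixel at all resolutions. The second is an averaged form of the hypothesis that renormalized interactions remain short-ranged.

### 3.3 Local Reverse Markov Generation

To generate an image, we must also reproduce the dependence between its output pixels. Let $M$ be a power of two of order $\kappa^{-4/7}$, fixed in Appendix A.2, and let $\ell$ be a power of two. Divide level $t$ into *tiles* of $M\times M$ pixels, and group these into *patches* of $\ell\times\ell$ tiles. Give the patches four colours according to the parities of their coordinates. Related patching constructions appear in Brandão and Kastoryano (2019) and Hu et al. (2025).

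> **Algorithm 1: Local Reverse Markov Generation**
>
> Draw $X_T\sim\mathcal N(0,1)$. For $t=T,\dots,1$:
>
> 1. If $X_t$ has side at most $8\ell M$, draw $X_{t-1}$ from $\mathcal L(X_{t-1}\mid X_t)$.
> 2. Otherwise, process the four colours in turn. Process the patches of one colour in parallel, and the tiles within each patch in a fixed order.
> 3. At a tile $A$, take as inputs $X_t$ on the tiles within tile distance $\ell$ of $A$, and $X_{t-1}$ on those among them that were visited earlier. Draw $X_{t-1}[A]$ from its conditional law given these inputs.
>
> Return $X_0$.

Each draw uses the population solution of an engression problem with $O(\ell^2M^2)$ covariates. By translation invariance, there are at most $4\ell^2$ distinct rules on each level.

We say that a step has *radius $R$* if the children of each pixel $i$ depend only on the pixels and the independent noise inputs within distance $R$ of $i$.

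**Theorem 2.** *Let $0<\kappa\le\kappa_0$, $0<\theta<1$ and $0<\delta<1/2$. For every $N=2^L$ there is a choice of $\ell$ such that each step of Algorithm 1 has radius at most*

$$C_\theta\,\kappa^{-4/7}\log^{1/\theta}(N/\delta),$$

*and the output law is within $\delta$ of $\mu_N$ in total variation.*

*If the rules are replaced by estimates, the error is at most $\delta$ plus the sum, over all draws, of their mean total variation errors. These means are taken over inputs from the forward process.*

The last statement needs no Lipschitz assumption on the estimated generators.

## 4 A General Screening Criterion

In this section the Ising model may be replaced by any nearest-neighbour Markov specification on $\mathbb Z^2$ with a finite alphabet and positive conditional probabilities.

Partition $\mathbb Z^2$ into square tiles of side $n$. Let $W_r(A)$ be the square of $(2r+1)^2$ tiles centred at the tile $A$. A *channel* is a Markov kernel from the spins of a tile to an output. Fix a family of channels that includes the *exact channel*, whose output is the spin configuration itself. A *pattern* assigns a channel from this family to each tile. Outputs are conditionally independent given the spins.

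**Definition 1.** The screening coefficient is

$$\alpha(r)=\sup\ \mathbb E_\nu\,\mathrm{TV}\big(\nu(\sigma_A\mid\mathcal O),\ \nu'(\sigma_A\mid\mathcal O)\big),$$

where $\mathcal O$ consists of the outputs on $W_r(A)\setminus A$. The supremum is over all tiles $A$, all patterns, and all laws $\nu,\nu'$ that are Gibbs in $W_r(A)$.

Positivity ensures that both conditional laws are defined $\nu$-almost surely.

**Theorem 3.** *The coefficient $\alpha$ is nonincreasing, and for $r\ge0$ and $s\ge1$,*

$$\alpha(r+2s+1)\le32(r+s+1)\,\alpha(s)\,\alpha(r).\tag{2}$$

*If $\alpha(1)\le10^{-7}$, then $\alpha(r)\le C_\theta e^{-r^\theta}$ for every $0<\theta<1$.*

This is a finite-size criterion in the tradition of Dobrushin and Shlosman (1987). Its hypothesis is only an average over observations, so it allows exceptional observations to produce long-range dependence.

## 5 Screening in the Critical Ising Model

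For $b$ dividing $n$, the *Gaussian $(b,\lambda)$ channel* splits a tile into blocks $D$ of side $b$. For each block it reports $\sqrt\lambda\,b^{-1}\sum_{x\in D}\sigma_x$ plus an independent standard Gaussian. By (1), $X_t$ is such a channel with $b=b_t$ and $\lambda=\kappa b_t^{-7/4}$.

**Theorem 4.** *For every $\epsilon>0$ there are $\Gamma$ and $M_0$ such that the following holds for the critical Ising model. Suppose every channel is either exact or a Gaussian $(b,\lambda)$ channel with*

$$\Gamma\le\lambda n^{7/4}\le16\Gamma,\qquad n/b\ge M_0.\tag{3}$$

*Then $\alpha(1)\le\epsilon$.*

Conditioning on a noisy block sum introduces an antiferromagnetic interaction within the block. The usual correlation inequalities then no longer apply. We avoid this difficulty by first revealing more.

Let $W=W_1(A)$. In $W\setminus A$, let $\Pi$ be the union of the exactly observed tiles and $H$ the union of the others. Write $\lambda_x$ for the parameter of the tile containing $x$, and put

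$$Y_x=\sqrt{\lambda_x}\,\sigma_x+Z_x,\qquad x\in H,$$

with independent standard Gaussians $Z_x$. The pooled observations are equivalent to $PY$, where $P$ is the orthogonal projection onto functions that are constant on blocks. Since $\sigma_x^2=1$, conditioning on all of $Y$ only adds the external field $\sqrt{\lambda_x}Y_x$.

**Lemma 1.** *For every $\epsilon>0$ there are $\Gamma$ and $n_0$ such that, if $n\ge n_0$ and $\Gamma\le\lambda_xn^{7/4}\le16\Gamma$ on $H$, then*

$$\mathbb E_\nu\,\mathrm{TV}\big(\nu(\sigma_A\mid\sigma_\Pi,Y),\ \nu'(\sigma_A\mid\sigma_\Pi,Y)\big)\le\epsilon$$

*for all $\nu,\nu'$ that are Gibbs in $W$.*

The proof follows the strategy developed for independent random fields by Ding and Xia (2021) and Aizenman, Harel and Peled (2020), which builds on Aizenman and Wehr (1990). Ding, Huang and Xia (2023) established the role of the field strength $n^{-7/8}$ at the critical temperature, using crossing estimates for disagreement percolation. Here the field is generated by a critical sample and has long-range dependence. The estimate must also allow arbitrary frozen tiles.

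The next lemma shows that pooling discards almost pure noise. Let $\gamma$ be the standard Gaussian law on $\mathbb R^H$. For $\nu$ Gibbs in $H$, let $L_\nu$ be the density of $Y$ with respect to $\gamma$, and set $\bar L_\nu=\mathbb E_\gamma[L_\nu\mid PY]$.

**Lemma 2.** *Fix $\Gamma$ and assume (3). Uniformly over $n$, the pattern, and the laws $\nu$ that are Gibbs in $H$:*

1. $\mathbb E_\gamma L_\nu^2\le C_\Gamma$;
2. $\mathbb E_\gamma\log(1/L_\nu)\le C_\Gamma$;
3. $\mathbb E_\gamma(L_\nu-\bar L_\nu)^2\to0$ *as* $M_0\to\infty$.

We use this approximation only in a window of nine tiles and only to a fixed accuracy. Theorem 3 then gives decay for the exact pooled conditionals. This is why $\kappa$ need not decrease with $N$ or $\delta$.

## 6 Conclusion and Outlook

For the critical planar Ising model, pooling with a sufficiently large constant amount of noise reduces generation to local problems on every level. This confirms the premise of multiscale RML for a target that stays non-Gaussian and dependent under coarse-graining.

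Three questions remain open. Our proof needs small $\kappa$ and does not cover noiseless pooling. It controls typical coarse images, and does not prove that the pooled fields are Gibbs measures in the uniform sense. It also bounds receptive fields only, leaving open the network sizes and sample sizes needed to estimate the local rules.

## A Proofs

### A.1 Proof of Theorem 3

We use two elementary inequalities for joint laws $p,p'$:

$$\mathbb E_p\,\mathrm{TV}\big(p(U\mid U'),p'(U\mid U')\big)\le2\,\mathrm{TV}(p,p'),\tag{4}$$

$$\mathrm{TV}(p,p')\le\sum_i\mathbb E_p\,\mathrm{TV}\big(p(U_i\mid U_{<i}),p'(U_i\mid U_{<i})\big).\tag{5}$$

The left side of (4) is the distance from $p$ to $p(U')p'(U\mid U')$, and both laws are within $\mathrm{TV}(p,p')$ of $p'$. Inequality (5) follows by replacing the conditional laws one at a time.

Suppose that $(U,U')$ is produced from $\sigma_A$ by a fixed kernel with fresh randomness. Definition 1 and (4) give

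$$\mathbb E_\nu\,\mathrm{TV}\big(\nu(U\mid\mathcal O,U'),\nu'(U\mid\mathcal O,U')\big)\le2\alpha(r).\tag{6}$$

Conditioning on outputs outside $W_r(A)$ preserves the Gibbs property in $W_r(A)$. Hence (6) remains true if $\nu$, or both laws, are first conditioned on such outputs. The same observation shows that $\alpha$ is nonincreasing.

*The outer annulus.* Let $\nu,\nu'$ be Gibbs in $W=W_{r+2s+1}(A)$. Put $W'=W_r(A)$, and let $\mathcal O_1$ be the outputs on $W\setminus W'$. List the $q=8(r+s+1)$ tiles at tile distance $r+s+1$ from $A$ as $A_1,\dots,A_q$. Each $W_s(A_i)$ lies in $W\setminus W'$.

Apply (5) to the spins of these tiles, conditionally on $\mathcal O_1$. Revealing $\sigma_{A_j}$ amounts to switching $A_j$ to the exact channel. By (6), each term has mean at most $2\alpha(s)$.

Given this ring of spins and $\mathcal O_1$, the two laws agree inside the ring. The conditional laws $\pi,\pi'$ of $\sigma_{W'\cup\partial W'}$ given $\mathcal O_1$ therefore satisfy

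$$\mathbb E_\nu\,\mathrm{TV}(\pi,\pi')\le2q\,\alpha(s).\tag{7}$$

*The inner window.* Fix $\mathcal O_1$ and put $w=\mathrm{TV}(\pi,\pi')$. Both laws are Gibbs in $W'$. Decomposing the difference of their boundary laws gives $\pi-\pi'=w(\pi_1-\pi_2)$, where $\pi_1,\pi_2$ are probability laws that are Gibbs in $W'$.

Let $\mathcal O_2$ be the outputs on $W'\setminus A$. For a signed measure $\rho$ on spins, define a signed measure on $(\sigma_A,\mathcal O_2)$ by

$$\Phi(\rho)=\rho(\sigma_A,\mathcal O_2)-\rho(\mathcal O_2)\,\pi'(\sigma_A\mid\mathcal O_2).$$

This map is linear, and $\Phi(\pi')=0$. Definition 1 gives $\frac12\|\Phi(\pi_j)\|_1\le\alpha(r)$ for $j=1,2$. Hence

$$\mathbb E_\pi\,\mathrm{TV}\big(\pi(\sigma_A\mid\mathcal O_2),\pi'(\sigma_A\mid\mathcal O_2)\big)=\tfrac12\|\Phi(\pi)\|_1\le2w\,\alpha(r).$$

Together with (7), this proves (2).

*Decay.* Iterating (2) from $\alpha(0)\le1$ and using monotonicity gives

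$$\alpha(3ks)\le\big(96\,ks\,\alpha(s)\big)^k,\qquad k,s\ge1.\tag{8}$$

Put $v(s)=1152^2s^2\alpha(s)$. The case $k=2$ reads $v(6s)\le v(s)^2$. If $\alpha(1)\le10^{-7}$, then $v(1)\le e^{-1}$, and so $v(6^j)\le e^{-2^j}$. Thus $\alpha$ decays faster than every power, with absolute constants.

Now take $s=\lceil r^{(1-\theta)/2}\rceil$ and $k=\lfloor r/(3s)\rfloor$. For $r$ large in terms of $\theta$, we have $96ks\,\alpha(s)\le e^{-1}$ and $k\ge r^\theta$. The claim follows from (8). ∎

### A.2 Proofs of Theorems 1 and 2

Take $\Gamma$ and $M_0\ge2$ from Theorem 4 with $\epsilon=10^{-7}$, and set $\kappa_0=\Gamma M_0^{-7/4}$. For $\kappa\le\kappa_0$, let $M$ be the power of two with

$$\Gamma\le\kappa M^{7/4}<2^{7/4}\Gamma.$$

Then $M_0\le M\le C\kappa^{-4/7}$.

At level $t$, use tiles of side $n=Mb_t$ in spins, and the channels that report $X_t$, $X_{t-1}$ or $\sigma$ on a tile. The Gaussian ones satisfy (3), since $2^{7/2}<16$. Theorems 3 and 4 give $\alpha(r)\le C_\theta e^{-r^\theta}$, uniformly in $t$ and $\kappa$. This applies to every window on the torus that, together with its boundary, does not wrap around.

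*Proof of Theorem 1.* If $R\ge N_t/2$, both quantities vanish. If $R<4M$, the bound holds by enlarging $C_\theta$.

Otherwise, let $A$ contain $i$ and put $r=\lfloor R/(4M)\rfloor$. The window $W_r(A)$ does not wrap around and lies within distance $R$ of $i$. By (6), each conditional law in the statement is within $2\alpha(r)$, in mean, of the version that keeps only its conditioning pixels in $W_r(A)$. Both quantities are therefore at most $4\alpha(r)$.

Since $r\ge c\kappa^{4/7}R$, the result follows from the decay of $\alpha$ with an exponent in $(\theta,1)$. ∎

*Proof of Theorem 2.* On a level that uses patches, the number of patches along each side is even and at least 16. A draw reads only its own patch and the eight adjacent patches. Patches of one colour can thus be processed in parallel. After four colours, the dependence extends over at most four patches in each direction.

Each draw is a measurable function of its inputs and one Gaussian variable. Every step therefore has radius at most $5\ell M$.

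Order all draws on all levels sequentially, and apply (5) to the whole path. The forward process is Markov. So the true conditional law for a draw at level $t$ conditions only on $X_t$ and the previously drawn tiles of $X_{t-1}$.

On a previously drawn tile, $X_t$ carries no information about $\sigma$ beyond $X_{t-1}$. The conditioning is thus one of our patterns. By (6), with $U=X_{t-1}[A]$ and $U'$ equal to $X_t$ on $A$, discarding the inputs outside $W_\ell(A)$ costs at most $2\alpha(\ell)$ in mean.

There are at most $\sum_tN_t^2\le4N^2/3$ such draws. The total error is at most $3N^2\alpha(\ell)$. This is at most $\delta$ for some power of two $\ell\le C_\theta\log^{1/\theta}(N/\delta)$. For estimated rules, apply the triangle inequality in each term of (5). ∎

### A.3 Known Results

We use the following results. Inequalities for finite fields extend to frozen sites by taking limits.

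**(K1)** Ferromagnetic Ising measures are positively associated and stochastically increasing in the field and the boundary spins. With zero field and free boundary conditions, correlations increase with the couplings (Friedli and Velenik, 2017, Chapter 3).

**(K2)** On any finite ferromagnetic graph, for any real field $h$ and any field $f\ge0$,

$$\langle\sigma_x\rangle_{h+f}-\langle\sigma_x\rangle_{h-f}\le2\langle\sigma_x\rangle_f.$$

In particular, $\mathrm{Cov}_h(\sigma_x,\sigma_y)\le\langle\sigma_x\sigma_y\rangle_0$ (Ding, Song and Sun, 2023).

**(K3)** The unique full-plane critical measure has two-point function $G(x)\asymp(1+|x|)^{-1/4}$. With plus boundary spins on $B_r(0)$, we have $\langle\sigma_0\rangle\le C(1+r)^{-1/8}$ (McCoy and Wu, 1973; Duminil-Copin, Hongler and Nolin, 2011). Moreover, $G$ is nonincreasing in each of $|x_1|$ and $|x_2|$ (Messager and Miracle-Solé, 1977).

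**(K4)** Call lattice squares $S\subset V$ *$\delta$-nested* if $\mathrm{dist}(S,V^c)\ge\max\{2,\delta\,\mathrm{side}(V)\}$. If $S$ and $\partial V$ are each merged into one spin, the zero-field correlation of these two spins is at most $1-c_\delta$. Indeed, it equals their connection probability in the FK representation. The crossing bounds of Duminil-Copin, Hongler and Nolin (2011, Theorem 1), which are uniform in the boundary conditions, give a separating dual circuit with probability at least $c_\delta$.

**(K5)** For each $\rho\ge1$ there is an increasing homeomorphism $\psi_\rho$ of $[0,1]$ with the following property. Consider any positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries. If $[-\rho r,\rho r]\times[-r,r]$ is crossed the short way with probability $p$, it is crossed the long way with probability at least $\psi_\rho(p)$ (Köhler-Schindler and Tassion, 2023, Theorem 1).

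**(K6)** Consider a random family of lattice paths in a square of side $m$. Call rectangles *well separated* if the distance from each to the others is at least its diameter. Suppose that, for some $\rho<1$, any $k$ well-separated rectangles of aspect ratio 100, length at least one and arbitrary orientation are all traversed lengthwise with probability at most $\rho^k$.

Then there is $s=s(\rho)>1$ such that the following holds with probability at least $1-\epsilon$, for any $\epsilon>0$. For all $a\ge1$, covering a path of diameter at least $m/10$ requires at least $c_{\rho,\epsilon}(m/a)^s$ boxes of radius $a$. This is Theorem 1.3 of Aizenman and Burchard (1999), combined with their lower bound on covering numbers by capacity.

### A.4 Four Estimates

**Lemma 3.** *Let $S\subset V$ be $\delta$-nested, and let the field be arbitrary.*

1. *Changing the boundary spins on $\partial V$ changes the probability of each configuration on $S$ by a factor of at most $C_\delta$.*
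2. *In a domain containing $V$, changing the field on $S$ changes the probability of each configuration outside $V$ by a factor of at most $C_\delta$.*
3. *Let $\mathsf Z^\pm$ be the partition functions of $V$ with plus and minus boundary spins. Changing the field on $S$ changes $\log(\mathsf Z^+/\mathsf Z^-)$ by at most $C_\delta$.*

*Proof.* Let $\mathsf Z(\tau,\rho)$ be the partition function of $V\setminus S$, with spins $\tau$ on $\partial V$ and $\rho$ on $S$. Put

$$\Delta=\log\frac{\mathsf Z(+,+)\,\mathsf Z(-,-)}{\mathsf Z(+,-)\,\mathsf Z(-,+)}.$$

Merge $\partial V$ and $S$ into spins $u$ and $v$. Their joint law is proportional to $\exp(\Delta uv/4+h'u+h''v)$ for some $h',h''$. Adding fields that cancel $h'$ and $h''$ makes their covariance $\tanh(\Delta/4)$. By (K1), (K2) and (K4),

$$0\le\Delta\le C_\delta.\tag{9}$$

By (K1), both $\log[\mathsf Z(\tau,+)/\mathsf Z(\tau,\rho)]$ and $\log[\mathsf Z(\tau,\rho)/\mathsf Z(\tau,-)]$ increase with $\tau$. Their sum increases by $\Delta$ from $\tau=-$ to $\tau=+$. Each therefore has oscillation at most $\Delta$.

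It follows that $\mathsf Z(\tau,\rho)$ is within a factor $e^\Delta$ of a product $f_1(\tau)f_2(\rho)$. Neither factor depends on the field on $S$. All three statements follow by summing and normalizing. ∎

The next bound on correlations is of the kind used by Caravenna, Sun and Zygouras (2017).

**Lemma 4.** *Let $B$ be a square of side $m$. For $x_1,\dots,x_k\in B$, put*

$$d_i=1+\min\Big\{\mathrm{dist}(x_i,B^c),\ \min_{j\ne i}|x_i-x_j|\Big\}.$$

*Every law that is Gibbs in $B$ satisfies the first inequality below, and the second holds as well:*

$$\Big|\mathbb E\prod_i\sigma_{x_i}\Big|\le C^k\prod_id_i^{-1/8},\qquad m^{-2k}\sum_{x_1,\dots,x_k}\prod_i(d_i/m)^{-1/2}\le(Ck)^k.\tag{10}$$

*If $\sigma,\sigma'$ are independent and each is Gibbs in $B$, then $\Xi=m^{-7/4}\sum_{x\in B}\sigma_x\sigma'_x$ satisfies $\mathbb Ee^{u|\Xi|}\le C_u$ for every $u>0$.*

*Proof.* Around each $x_i$ with $d_i\ge10$, take the box of radius $\lfloor d_i/4\rfloor$. These boxes lie in $B$, are disjoint and nonadjacent, and contain no other $x_j$. Conditioning on the spins outside them and using (K1) and (K3) proves the first inequality.

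For the second, bound $(d_i/m)^{-1/2}$ by the sum of the $k$ terms corresponding to the candidates in the minimum. Expanding the product gives $k^k$ terms. Each is described by a directed graph in which every index points to another index or to the boundary.

An index with no incoming arrow can be averaged out at cost $C$. Once all such indices are removed, only cycles remain. One index of a cycle can be averaged out at cost $C$ by Cauchy–Schwarz, because $m/(1+|x-y|)$ has bounded average in $x$. This leaves a path, which is removed as before.

Finally, (10) and Cauchy–Schwarz give

$$|\mathbb E\,\Xi^k|\le C^km^{-2k}\sum_{x_1,\dots,x_k}\prod_i(d_i/m)^{-1/4}\le C^kk^{k/2}.$$

Summing the power series of $\mathbb E\cosh(u\Xi)$ finishes the proof. ∎

We next use cluster swapping (Sheffield, 2005), in a form equivalent to that of Aizenman, Harel and Peled (2020). Under $\mathbb P^{\tau,\tau'}_{V,h}$, let $\sigma\sim\mu^\tau_{V,h}$ and $\sigma'\sim\mu^{\tau'}_{V,h}$ be independent. Mark each edge independently with probability $1-e^{-4\beta}$.

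Call an edge *open* if it is marked and $(\sigma,\sigma')=(+,-)$ at both endpoints. Write $\leftrightarrow$ for connection by open edges, and let $\mathcal C=\{x\in V:x\leftrightarrow\partial V\}$. By (K1), the open edges are positively associated. Their law increases with $\tau$ and decreases with $\tau'$.

**Lemma 5.** *If $\tau\ge\tau'$, then for all $x\in V$ and $S\subset V$,*

$$\mathbb E(\sigma_x-\sigma'_x)=2\,\mathbb P(x\in\mathcal C),\qquad \mathrm{TV}\big(\mathrm{Law}(\sigma_S),\mathrm{Law}(\sigma'_S)\big)\le\mathbb P(\mathcal C\cap S\ne\emptyset).\tag{11}$$

*If $S\subset V$ are $\delta$-nested, then $\mathbb P(S\leftrightarrow\partial V)\le1-c_\delta$ for any field and any prescribed values of both configurations on $S\cup\partial V$.*

*Proof.* Put $s=(\sigma+\sigma')/2$ and $d=(\sigma-\sigma')/2$. Then

$$\sigma_x\sigma_y+\sigma'_x\sigma'_y=2s_xs_y+2d_xd_y,$$

and the field acts only on $s$. Given $s$, the variables $d$ form a zero-field Ising model with coupling $2\beta$ on $\{s=0\}$. The marked edges with $d_x=d_y\ne0$ form its FK configuration. Clusters that do not touch the boundary have independent uniform signs.

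When $\tau\ge\tau'$, the sites in boundary clusters are exactly $\mathcal C$. Exchanging $\sigma$ and $\sigma'$ on $V\setminus\mathcal C$ therefore preserves both the law and $\mathcal C$. This gives (11).

For the last statement, monotonicity lets us prescribe $(+,-)$ on $S\cup\partial V$. The total weight is $\mathsf Z(+,+)\mathsf Z(-,-)$. Flip $d$ on $S$ and on the FK clusters attached to it. This is a weight-preserving bijection from the spin and FK configurations with no crossing onto all those with $(-,+)$ prescribed on $S$. The latter have total weight $\mathsf Z(+,-)\mathsf Z(-,+)$. The probability of no crossing is thus $e^{-\Delta}$, and (9) applies. ∎

In zero field, (11), (K3) and monotonicity give

$$\mathbb P^{\tau,\tau'}_{B_r(x),0}\big(x\leftrightarrow\partial B_r(x)\big)\le C(1+r)^{-1/8}\quad\text{for all }\tau,\tau'.\tag{12}$$

On a finite graph with no boundary and zero field, the same representation gives, for $x\ne y$,

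$$\mathbb P(x\leftrightarrow y)=\tfrac12\mathbb E\,d_xd_y=\tfrac14\langle\sigma_x\sigma_y\rangle.\tag{13}$$

**Lemma 6.** *There are $c_0>0$ and $a_0$ such that the following holds for $a\ge a_0$. Let $\mathcal E_z$ be the event that*

- *an open circuit in $B_{2a}(z)\setminus B_a(z)$ surrounds $B_a(z)$, and*
- *at least $c_0a^{15/8}$ sites of $B_a(z)$ are connected to $\partial B_{2a}(z)$.*

*Then $\mathbb P^{\tau,\tau'}_{B_{4a}(z),0}(\mathcal E_z)\ge c_0$ for all $\tau,\tau'$.*

*Proof.* By Lemma 3(1), it suffices to use two independent full-plane fields. Take $z=0$, and let $y=(10r,0)$ with $r$ large. A connection from $0$ to $y$ implies three local events:

- $E_1=\{0\leftrightarrow\partial B_r(0)\}$;
- $E_2=\{y\leftrightarrow\partial B_r(y)\}$;
- $E_3$, that an open path crosses $B_{4r}(0)\setminus B_{2r}(0)$ from its inner to its outer layer.

Applying (13) in growing boxes gives $\mathbb P(E_1\cap E_2\cap E_3)\ge cr^{-1/4}$. Given the configuration outside the two boxes of radius $r$, the events $E_1$ and $E_2$ are independent and satisfy (12). Hence

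$$\mathbb P(E_3)\ge c,\qquad\mathbb P(E_1)\ge cr^{-1/8}.\tag{14}$$

The event $E_3$ forces a short-way crossing of one of four rectangles of bounded aspect ratio. By (K5) and positive association, the required circuit has probability at least $c$.

Let $K$ count the sites of $B_a(0)$ connected to $\partial B_{2a}(0)$. By (14), $\mathbb EK\ge ca^{15/8}$. Applying (12) in two separated boxes gives

$$\mathbb EK^2\le C\sum_{x,y\in B_a(0)}(1+|x-y|)^{-1/4}\le Ca^{15/4}.$$

The Paley–Zygmund inequality yields $\mathbb P(K\ge ca^{15/8})\ge c$. Positive association combines this event with the circuit. ∎

### A.5 Proof of Lemma 1

Condition throughout on $\sigma_\Pi$. Write $\sigma^*$ for the sample from $\nu$ that generates $Y$. Its conditional law is Gibbs in $W\setminus\Pi$. Define a field $h$ that freezes $\Pi$ at the observed values, vanishes on $A$, and equals

$$h_x=\sqrt{\lambda_x}\,Y_x=\lambda_x\sigma_x^*+\sqrt{\lambda_x}\,Z_x\qquad\text{on }H.$$

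Both posteriors are mixtures of the measures $\mu^\tau_{W,h}$. Put $\mathbb P_h=\mathbb P^{+,-}_{W,h}$. Compare each $\mu^\tau_{W,h}$ with $\mu^+_{W,h}$, using (11) and monotonicity. The distance between the posteriors on $A$ is then at most $2\,\mathbb P_h(\mathcal C\cap A\ne\emptyset)$. We show that this probability has small mean.

Let $S=\{x\in W:\mathrm{dist}(x,W^c)>n/2\}$ and $U=S\cap H$. Expectations below include the randomness of $h$.

*Step 1: the cluster has few sites.* Let $F(h)=\log(\mathsf Z^+/\mathsf Z^-)$ for the domain $W$. By (11), $\partial F/\partial h_x=2\,\mathbb P_h(x\in\mathcal C)$.

Fix $\sigma^*$ and the $Z_x$ outside $U$. By Lemma 3(3), $F$ then takes values in an interval of length $C$. Gaussian integration by parts gives

$$2\sum_{x\in U}\sqrt{\lambda_x}\;\mathbb E\,\mathbb P_h(x\in\mathcal C)=\mathbb E\Big[F\sum_{x\in U}Z_x\Big]\le C\sqrt{|U|}\le Cn.$$

Let $\eta>0$ be an absolute constant, chosen in Step 3, and put $a=\lfloor(\eta/\Gamma)^{4/7}n\rfloor$. We will take $\Gamma$ large and then $n$ large, so that $a_0\le a\le n/100$. Then $\lambda_xa^{7/4}\le16\eta$, and the last display gives

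$$\mathbb E|\mathcal C\cap U|\le C_\eta\,(n/a)\,a^{15/8}.\tag{15}$$

*Step 2: the field is negligible in most small boxes.* Let $\mathcal I$ be the set of $z\in a\mathbb Z^2$ for which $B_a(z)$ meets $U$. Call $z$ *interior* if $B_{20a}(z)$ lies in $U$ and within a single tile. At most $Cn/a$ points of $\mathcal I$ are not interior.

For interior $z$, put $B=B_{4a}(z)$, and call $z$ *good* if

$$\mathbb P^{-,+}_{B,h}(\mathcal E_z)\ge c_0/2.$$

We claim that

$$\mathbb P\big(z\text{ is not good}\mid\sigma^*_{B^c},Z_{B^c}\big)\le e(\eta),\tag{16}$$

where $e(\eta)\to0$ as $\eta\to0$, uniformly in all other parameters.

Let $\lambda$ be the common value of $\lambda_x$ on $B$, and take inner products over $B$. First suppose that $Y$ is standard Gaussian on $B$. For an event $E$, define

$$D_E(Y)=\mathbb E^{-,+}_{B,0}\Big[1_E\exp\big(\sqrt\lambda\,\langle Y,\sigma+\sigma'\rangle-\lambda|B|\big)\Big].$$

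Then $\mathbb P^{-,+}_{B,h}(E)=D_E/D_\Omega$, where $\Omega$ is the whole space.

Integrating over $Y$ gives $\mathbb ED_E=\mathbb E[1_Ee^{\lambda\langle\sigma,\sigma'\rangle}]$. The second moment is the corresponding expectation over two independent pairs, with two indicators and the weight

$$\exp\Big(\lambda\sum_{1\le i<j\le4}\langle\sigma^i,\sigma^j\rangle\Big).$$

We have $\lambda\,\mathrm{side}(B)^{7/4}\le C\eta$. By Lemma 4 and Hölder's inequality, both weights tend to one in $L^1$ as $\eta\to0$. Hence $D_E-\mathbb P^{-,+}_{B,0}(E)\to0$ in $L^2$, uniformly. By Lemma 6, $z$ is good with probability tending to one.

Under the conditioning in (16), $\sigma^*$ is Gibbs in $B$. The actual density of $Y_B$ relative to the standard Gaussian has second moment $\mathbb Ee^{\lambda\langle\sigma^*,\tilde\sigma^*\rangle}$, with $\tilde\sigma^*$ a conditionally independent copy. This tends to one by Lemma 4. The two laws of $Y_B$ are thus close in total variation, which proves (16).

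*Step 3: the cluster meets few boxes.* Put $p_z=\mathbb P_h(\mathcal C\cap B_a(z)\ne\emptyset)$.

If $z$ is good, monotonicity gives $\mathbb P_h(\mathcal E_z)\ge c_0/2$. If $\mathcal C$ meets $B_a(z)$ and $\mathcal E_z$ occurs, then $\mathcal C$ contains the circuit. It therefore contains at least $c_0a^{15/8}$ sites of $B_a(z)$. Positive association, the bounded overlap of the boxes and (15) give

$$\sum_{z\text{ interior}}\mathbb E\big[p_z1_{\{z\text{ good}\}}\big]\le Ca^{-15/8}\,\mathbb E|\mathcal C\cap U|\le C_\eta\,n/a.\tag{17}$$

To treat the other interior points, put

$$q_z(h)=\mathbb P_h\big(\mathcal C\cap\partial B_{8a}(z)\ne\emptyset\big)\ge p_z.$$

This event depends only on the marks and on the spins outside $B_{8a}(z)$. Let $h^\circ$ be $h$ with the field on $B_{4a}(z)$ set to zero. Lemma 3(2), applied to both configurations, gives

$$C^{-1}q_z(h^\circ)\le q_z(h)\le Cq_z(h^\circ).$$

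The field $h^\circ$ is determined by the conditioning in (16). Therefore

$$\mathbb E\big[p_z1_{\{z\text{ not good}\}}\big]\le Ce(\eta)\,\mathbb Eq_z(h^\circ)\le Ce(\eta)\sum_{z'\in\mathcal I,\ |z'-z|\le10a}\mathbb Ep_{z'}.$$

Sum over the interior points, and add (17) and the contribution of the points that are not interior:

$$\sum_{z\in\mathcal I}\mathbb Ep_z\le C_\eta\,n/a+Ce(\eta)\sum_{z\in\mathcal I}\mathbb Ep_z.$$

Fix $\eta$ so that $Ce(\eta)\le1/2$. We obtain

$$\sum_{z\in\mathcal I}\mathbb Ep_z\le Cn/a.\tag{18}$$

*Step 4: a crossing meets many boxes.* For every fixed $h$, the open paths in $S$ satisfy the hypothesis of (K6), with an absolute constant $\rho<1$. To check this, take $k$ well-separated rectangles, each of which can be traversed by a path in $S$.

Traversing a rectangle of length $l\ge1000$ forces a crossing between the boxes of radii $\lfloor l/20\rfloor$ and $\lfloor l/10\rfloor$ about a lattice point nearest its centre. The larger boxes lie in $W$ and are disjoint and nonadjacent. By Lemma 5 and the Markov property, each such rectangle contributes a factor of at most $1-c$.

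If fewer than half the rectangles are this long, separation lets us choose at least $ck$ short ones that meet pairwise disjoint sets of edges. Each of these sets has bounded size and must contain a marked edge. This also gives an exponential bound in $k$.

Frozen sites never belong to $\mathcal C$. So if $\mathcal C$ meets $A$, it contains a path in $U$ of diameter at least $n/3$. By (K6), (18) and Markov's inequality, for every $\epsilon'>0$,

$$\mathbb E\,\mathbb P_h(\mathcal C\cap A\ne\emptyset)\le\epsilon'+C_{\epsilon'}(n/a)^{1-s}.$$

Here $s>1$ and $n/a\ge(\Gamma/\eta)^{4/7}$. Take $\epsilon'=\epsilon/4$, then $\Gamma$ large, and then $n_0$ large. ∎

### A.6 Proofs of Lemma 2 and Theorem 4

*Proof of Lemma 2.* Let $\sigma,\sigma'$ be independent samples from $\nu$, and put

$$J=\sum_{x\in H}\lambda_x\sigma_x\sigma'_x,\qquad\bar J=\sum_{x\in H}\lambda_x(P\sigma)_x(P\sigma')_x.$$

Gaussian integration gives $\mathbb E_\gamma L_\nu^2=\mathbb Ee^J$ and $\mathbb E_\gamma\bar L_\nu^2=\mathbb Ee^{\bar J}$.

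*Part 1.* The set $H$ has at most eight tiles. Lemma 4 and Hölder's inequality give $\mathbb Ee^{2|J|}\le C_\Gamma$.

*Part 2.* By concavity of the logarithm, we may take $\nu=\mu^\tau_{H,0}$. For $0\le u\le1$, let $m_x(u)$ be the mean spin under the field $\sqrt{u\lambda_y}\,Y_y$, with $Y\sim\gamma$. Differentiating in $u$ and integrating by parts in $Y$ gives

$$\mathbb E_\gamma\log(1/L_\nu)=\frac12\int_0^1\sum_x\lambda_x\,\mathbb E_\gamma m_x(u)^2\,du.$$

By (K1) and (K2), spin covariances lie between $0$ and $G(x-y)$ under any field. The Gaussian Poincaré inequality therefore gives

$$\mathrm{Var}_\gamma\,m_x(u)\le\sum_{y\in H}\lambda_yG(x-y)^2\le C\Gamma n^{-1/4}.$$

Put $r=\mathrm{dist}(x,H^c)-1$. Let $m_x^\pm$ be the mean spins in $B_r(x)$, under the same field, with plus and minus boundary spins. Then $m_x^-\le m_x(u)\le m_x^+$. Symmetry of $\gamma$, (K2) and (K3) give

$$|\mathbb E_\gamma m_x(u)|\le\tfrac12\mathbb E_\gamma(m_x^+-m_x^-)\le C(1+r)^{-1/8}.$$

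Hence $\sum_x\mathbb E_\gamma m_x(u)^2\le C(1+\Gamma)n^{7/4}$, which proves Part 2.

*Part 3.* Since $e^J-e^{\bar J}\le e^J(J-\bar J)$,

$$\mathbb E_\gamma(L_\nu-\bar L_\nu)^2=\mathbb E(e^J-e^{\bar J})\le C_\Gamma\|J-\bar J\|_{L^2}.$$

Let $Q=I-P$. It suffices to show, for each tile $B$, that $\sum_{x\in B}(Q\sigma)_x(Q\sigma')_x$ has second moment $o(n^{7/2})$ as $b/n\to0$.

For a union $E$ of blocks, the sum over $E$ has second moment $\|Q\Sigma_EQ\|_{\mathrm F}^2$, where $\Sigma_E=(\mathbb E\sigma_x\sigma_y)_{x,y\in E}$. Fix a small $\delta>0$ and assume $b\le\delta n$. Split $B$ into its outer $\lceil\delta n/b\rceil$ layers of blocks and the remaining square core.

The outer part contains a fraction at most $8\delta$ of the sites. By (10) with $k=2$ and Cauchy–Schwarz, its second moment is at most $\|\Sigma_E\|_{\mathrm F}^2\le C\delta n^{7/2}$.

On the core, Lemma 3(1) lets us replace both samples by full-plane samples, at the cost of a factor $C_\delta$. The second moment is then at most $\sum_y\|QG_y\|_2^2$, where $G_y=G(\cdot-y)$ and all sums and norms are over the core.

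By the monotonicity in (K3), the total variation of $G_y$ along a row or column at distance $j$ from $y$ is at most $C(1+j)^{-1/4}$. The $\ell^1$ Poincaré inequality on each block gives $\|QG_y\|_1\le Cbn^{3/4}$. Also $\|QG_y\|_3^3\le8\|G_y\|_3^3\le Cn^{5/4}$. Therefore

$$\|QG_y\|_2^2\le\big(\|QG_y\|_1\|QG_y\|_3^3\big)^{1/2}\le Cn\sqrt b.$$

The second moment for the whole tile is at most $\big(C\delta+C_\delta\sqrt{b/n}\,\big)n^{7/2}$. Let $M_0\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 4.* If all channels are exact, then $\alpha(1)=0$. Otherwise $n\ge M_0$. Take $\Gamma$ and $n_0$ from Lemma 1 with $\epsilon/2$, and require $M_0\ge n_0$. Condition $\nu$ and $\nu'$ on the observed $\sigma_\Pi$.

Given also $\sigma_A$, the law $\nu$ is Gibbs in $H$. By Lemma 2(3), replacing $QY$ by independent standard Gaussian noise on the range of $Q$ changes the joint law of $(\sigma_A,Y)$ by at most $\zeta$ in total variation. Here $\zeta\to0$ uniformly as $M_0\to\infty$.

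Under the modified law, the conditional law of $\sigma_A$ given $Y$ is $\nu(\sigma_A\mid PY)$. Define

$$f_\nu(Y)=\mathrm{TV}\big(\nu(\sigma_A\mid Y),\ \nu(\sigma_A\mid PY)\big).$$

By (4), $\mathbb E_\nu f_\nu\le2\zeta$. Likewise, $\mathbb E_{\nu'}f_{\nu'}\le2\zeta$.

We need the second bound under $\nu$. Lemma 2(2) and $\mathbb E_\gamma\log^+L_{\nu'}\le1$ imply, for $0<u<1$,

$$\mathbb E_\gamma f_{\nu'}\le\frac{2\zeta}u+\gamma(L_{\nu'}<u)\le\frac{2\zeta}u+\frac{C_\Gamma}{\log(1/u)}.$$

With $u=\sqrt\zeta$, this tends to zero. By Lemma 2(1) and Cauchy–Schwarz, so does $\mathbb E_\nu f_{\nu'}$.

Choose $M_0$ so that $\mathbb E_\nu(f_\nu+f_{\nu'})\le\epsilon/2$. The triangle inequality and Lemma 1 now give $\alpha(1)\le\epsilon$. ∎

### A.7 Proof of Proposition 1

Put $a=N/8$ and let $x,y\in B_a(0)$ be distinct. In the full plane, consider the event that both sites are connected to $\partial B_{2a}(0)$ and that the circuit of Lemma 6 is present. By (14) and positive association, it has probability at least $cN^{-1/4}$. Lemma 3(1), with outer square $B_{3a}(0)$, transfers this bound to the torus. The event implies $x\leftrightarrow y$, so (13) gives $\mathbb E_{\mu_N}\sigma_x\sigma_y\ge cN^{-1/4}$.

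Choose squares $S_1,S_2\subset B_a(0)$ of side $N/16$ at distance greater than $N/8$, and put

$$V_j=N^{-15/8}\sum_{x\in S_j}\sigma_x.$$

Then $\mathbb EV_1V_2\ge c$, and (10) gives $\mathbb EV_j^4\le C$. Clip each $V_j$ to $[-K,K]$, with $K$ a large absolute constant. Under $\mu_N$, the clipped variables have mean zero and covariance at least $c/2$.

Under the law of $\hat X$ they are independent, because they use disjoint sets of noise variables. The covariance of two functions bounded by $K$ changes by at most $6K^2$ times the total variation distance between the laws. This proves the claim. ∎
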